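# A-Nash Implementation by Static Taxation of Finite-State Agents Is Equivalent to Hilbert's Tenth Problem over ℚ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study concurrent games in which agents play pure finite-state strategies, and care first about a goal in Linear Temporal Logic (LTL) and second about their limit-average cost. A principal wants to choose taxes under which a Nash equilibrium exists and every Nash equilibrium satisfies a given LTL objective. We determine how hard this is when the taxes are static, or more generally are computed by a machine with a fixed number of states. For rational taxes and for real taxes alike, the problem is many-one equivalent to Hilbert's tenth problem over the rationals. Hardness holds for a fixed objective and two agents who have two actions each, the same goal, and no initial costs. By the negative solution of that problem in preprints of 2026, static implementation is therefore undecidable, even in one fixed arena, and no algorithm can approximate the number of states that a taxation scheme needs. Checking a given rational scheme is decidable. So is the existence of a rational scheme with a fixed number of states when there is only one agent, or when strategies may use infinite memory.

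## 1 Introduction

*Incentive engineering* asks how a principal, who cannot dictate what the agents in a system do, can attach costs to their actions so that rational play has a desired outcome. Creating one desirable equilibrium is a weak guarantee, since the agents may settle on another. The principal would like every equilibrium to be desirable, and would like to achieve this with a simple instrument, such as a fixed price list.

Our setting is that of Hyland, Gutierrez and Wooldridge [11], who carried the taxation of Boolean games [21] over to concurrent games with LTL goals. They distinguished *static* schemes, which are price lists, from *dynamic* schemes, which are finite-state machines. Making some equilibrium satisfy the objective (*E-Nash implementation*) is 2ExpTime-complete, and static schemes suffice for it. For making all equilibria satisfy it (*A-Nash implementation*), they showed that static schemes are strictly weaker than dynamic ones. They also observed 2ExpTime-hardness, and conjectured that the dynamic problem has no matching upper bound. They gave no decision procedure for A-Nash implementation with either kind of scheme.

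The static problem appears to be the tame one, because the principal only has to fill in a finite table of numbers. We prove that it is equivalent to deciding whether an integer polynomial has a rational zero (Theorem 1). The same holds for dynamic schemes with at most $k$ states, for each fixed $k$, and it holds whether taxes are rational or real. The equivalence does not depend on the recent preprints [2, 16] showing that the existence of rational zeros is undecidable. Together with them, it shows that no algorithm decides whether a suitable price list exists (Corollary 1). We make no claim about the decision problem in which the number of states is unbounded.

The result for real taxes may be unexpected, since polynomial equations over the reals are decidable. The rationals enter through the agents: finite-state strategies produce ultimately periodic runs, and these have rational frequencies. We use the absence of bad equilibria to impose polynomial equations on the taxes. The presence of a good equilibrium then supplies one rational linear relation among the taxes, and excluding further bad equilibria forces the coefficients of that relation to be a zero of any polynomial we choose. For the converse reduction, we show that real taxes can always be replaced by algebraic taxes of computably bounded degree.

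## 2 Preliminaries

**Concurrent Games:** We use the model of [11]. An *arena* has a finite set $S$ of states, an initial state, agents $1,\dots,n$, and finite non-empty action sets whose product $Ac$ is the set of *action profiles*. It also has a transition function $S\times Ac\to S$, a labelling of states by sets of propositions, and a cost function $C:S\times Ac\to\mathbb Q_{\ge0}^n$. Initial costs are rational so that they can be given as input. A *game* $\mathcal G$ adds an LTL goal $\gamma_i$ for each agent $i$. It is *cost-free* if $C=0$. We write $\mathbf X,\mathbf F,\mathbf G$ for "next", "eventually" and "always".

**Runs and Strategies:** A *run* is an infinite sequence of states and action profiles that follows the transition function. A *lasso* is an ultimately periodic run. A *strategy* is a deterministic finite-state machine, of any size, that reads action profiles and outputs actions. Every strategy profile therefore generates a lasso. A deviating agent can simulate the arena and the other agents' machines, and so can anticipate their current actions.

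**Preferences and Nash Equilibrium:** The *payoff* of agent $i$ on a run is a pair $(b,t)$. Here $b=1$ if the run satisfies $\gamma_i$ and $b=0$ otherwise, and $t$ is the lower limit of the agent's average cost. The payoff $(b,t)$ is better than $(b',t')$ if $b>b'$, or if $b=b'$ and $t<t'$. A strategy profile is a *Nash equilibrium* if no agent obtains a better payoff by changing its own strategy. The run it generates is an *equilibrium run*.

**Hilbert's Tenth Problem:** $\mathrm{H10}(\mathbb Q)$ is the problem of deciding whether a given multivariate integer polynomial has a rational zero. A subset of $\mathbb Q^r$ is *Diophantine* if it is a projection of the set of rational zeros of an integer polynomial. Such sets are effectively closed under union and intersection, by taking products and sums of squares. We use three results.

- **(F1)** From a first-order formula over the ordered field $\mathbb R$ one can compute an equivalent Boolean combination of sign conditions on integer polynomials [19]. Its rational solutions therefore form an effectively Diophantine set: a rational is non-negative if and only if it is a sum of four rational squares, and non-zero if and only if it has an inverse.
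- **(F2)** For each $d$, the monic rational polynomials of degree $d$ that have no rational root form a Diophantine set. A defining polynomial can be constructed from $d$ [5, Theorem 5.2 and its proof].
- **(F3)** $\mathbb Z$ is Diophantine in $\mathbb Q$. This is proved in a preprint of Bhargava and Burungale [2]. It followed a preprint of OpenAI [16] proving that $\mathrm{H10}(\mathbb Q)$ is undecidable.

Only Corollary 1 depends on (F3).

## 3 Taxation Schemes

Let $\mathbb K$ be $\mathbb Q$ or $\mathbb R$. A *static scheme over $\mathbb K$* is a function $\tau:S\times Ac\to\mathbb K_{\ge0}^n$, which is added to $C$. A *dynamic scheme* $T$ has a finite set $Q_T$ of states, an initial state, a transition function $Q_T\times Ac\to Q_T$, and a static scheme for each state. At each step, the static scheme of the current state is charged. Static schemes are the schemes with one state. Taxes affect only the cost component of a payoff.

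If we fix the states and transitions of $T$, then choosing its taxes amounts to choosing a static scheme on the product arena $S\times Q_T$. Strategies read only action profiles, so they are the same in the product.

**Example 1.** Two agents jointly perform two routines, each infinitely often, and either agent may leave at the outset. Compared with leaving, agent 1 saves $1$ on the first routine and loses $a>0$ on the second. Agent 2 loses $1$ on the first and saves $b>0$ on the second. A periodic schedule that performs the routines $p$ and $q$ times per period is acceptable to both exactly when $a\le p/q\le b$. So if the taxes make $a=b$, an acceptable periodic schedule exists exactly when $a$ is rational.

In general, equilibria correspond to rational solutions of linear systems whose coefficients depend on the taxes. We regard the total cost function $c=C+\tau$ as a real vector.

**Proposition 1.** *From a game and an LTL formula $\varphi$ one can compute finitely many pairs of matrices $(L,M)$, whose entries are integer polynomials of degree at most one in $c$, with the following property. Under any real static scheme, some equilibrium run satisfies $\varphi$ if and only if one of the systems*
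$$L(c)f=0,\qquad M(c)f>0 \tag{1}$$
*has a rational solution $f$.*

The proof is in Section 6. By linear programming, it follows that we can decide whether some or all equilibrium runs satisfy $\varphi$ under a *given* rational scheme, static or dynamic.

## 4 Nash Implementation

A scheme *implements* an LTL objective $\Upsilon$ if the taxed game has a Nash equilibrium and all its equilibrium runs satisfy $\Upsilon$. For $k\ge1$ we consider the following problem.

> **A-Nash Implementation $(k,\mathbb K)$**
> *Given:* Game $\mathcal G$, LTL objective $\Upsilon$.
> *Question:* Does some scheme over $\mathbb K$ with at most $k$ states implement $\Upsilon$?

Let $\Upsilon_0=\mathbf Fg_0\wedge\mathbf{GF}x_0$, where $g_0$ and $x_0$ are propositions.

**Theorem 1.** *For every $k\ge1$ and $\mathbb K\in\{\mathbb Q,\mathbb R\}$, A-Nash Implementation $(k,\mathbb K)$ is many-one equivalent to $\mathrm{H10}(\mathbb Q)$. Moreover, from an integer polynomial $P$ one can compute a cost-free game with two agents, two actions per agent and a common goal, such that:*

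1. *if $P$ has a rational zero, then a static scheme over $\mathbb K$ implements $\Upsilon_0$;*
2. *otherwise, no scheme over $\mathbb K$ with at most $k$ states implements $\Upsilon_0$;*
3. *in both cases, some dynamic scheme with integer taxes implements $\Upsilon_0$;*
4. *the arena depends only on $k$, $\mathbb K$, the number of variables of $P$, and a bound on its degree.*

We prove hardness in three steps, and then give the converse reduction.

### From Cones to Games

For a finite non-empty set $B$ of vectors or polynomials, write
$$\langle B\rangle=\Big\{\sum_{b\in B}n_b\,b \;:\; n_b\in\mathbb Z_{\ge1}\Big\}.$$

A *cone system* of dimension $m\ge2$ consists of a *target* $B_0$ and finitely many *prohibitions* $(I,B)$. Here $\emptyset\ne I\subseteq\{1,2\}$, and $B_0$ and each $B$ are finite non-empty subsets of $\mathbb Z_{\ge1}^m$. A *solution over $\mathbb K$* is a pair of linear forms $w_1,w_2$ with coefficients in $\mathbb K$ such that:

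- **(S1)** some $f\in\langle B_0\rangle$ has $w_1(f)\ge0$ and $w_2(f)\ge0$;
- **(S2)** for each prohibition $(I,B)$, no $f\in\langle B\rangle$ has $w_i(f)\ge0$ for all $i\in I$.

**Proposition 2.** *From $k$ and a cone system of dimension $m$ one can compute a cost-free game with two agents, two actions per agent and a common goal, whose arena depends only on $k$ and $m$, such that:*

- *(a) if a scheme over $\mathbb K$ with at most $k$ states implements $\Upsilon_0$, then the system has a solution over $\mathbb K$;*
- *(b) if the system has a solution over $\mathbb K$, then a static scheme over $\mathbb K$ implements $\Upsilon_0$;*
- *(c) some dynamic scheme with integer taxes implements $\Upsilon_0$.*

**Proof.** *The arena.* Each agent has actions $0$ and $1$. Write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$. Let $N=k!$, and put $I_0=I_3=\{1,2\}$, $I_1=\{1\}$ and $I_2=\{2\}$.

The states are $a_0,\dots,a_{4N}$, four *gates* $g_0,\dots,g_3$, states $x_0,\dots,x_{mN}$, and two absorbing *sinks*, called exit and crash. Each state is labelled by its own name, and $a_0$ is initial. The transitions are as follows.

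- $\mathbf 0$ leads from $a_t$ to $a_{t+1}$ for $t<4N$, and $\mathbf 1$ leads from $a_{(r+1)N}$ to $g_r$.
- $\mathbf 0$ leads from $g_r$ to $x_0$. If at $g_r$ an agent in $I_r$ plays $1$ and the other agent plays $0$, the game moves to exit.
- $\mathbf 0$ leads from $x_t$ to $x_{t+1}$ for $t<mN$, and $\mathbf 1$ leads from $x_{jN}$ to $x_0$ for $1\le j\le m$.
- Every other transition from a non-sink state leads to crash.

*The goal.* *Loop $j$* is the cycle from $x_0$ given by $\mathbf 0^{jN}\mathbf 1$. For $b\in\mathbb Z^m_{\ge1}$, the *block* $W_b$ traverses loop 1 exactly $Nb_1$ times, then loop 2 exactly $Nb_2$ times, and so on up to loop $m$.

An *$(r,B)$-run* passes through $g_r$ to $x_0$ and continues with an infinite sequence of blocks $W_b$, $b\in B$, each occurring infinitely often. A pair $(r,B)$ is *listed* if it is $(0,B_0)$, or if $r\ge1$ and $(I_r,B)$ is a prohibition. A run is *conforming* if it is an $(r,B)$-run for a listed pair. The common goal is that the run either reaches exit or is conforming.

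To express this in LTL, write $[s_0\cdots s_l]$ for $\bigwedge_t\mathbf X^ts_t$, and identify a block with its sequence of states, omitting the final return to $x_0$. Put
$$\beta=[x_{mN}\,x_0\cdots x_N\,x_0],\qquad \chi_b=\mathbf X[W_b\,x_0\cdots x_N\,x_0].$$
The formula $\beta$ says that loop $m$ is ending and loop 1 comes next. Since $m\ge2$, in a sequence of blocks it holds exactly at the last positions of blocks. At such a position, $\chi_b$ says that the next block is $W_b$. Hence, by induction along the blocks, the $(r,B)$-runs are exactly the runs satisfying
$$\mathbf Fg_r\;\wedge\;\mathbf G\Big((g_r\vee\beta)\to\bigvee_{b\in B}\chi_b\Big)\;\wedge\;\bigwedge_{b\in B}\mathbf{GF}(\beta\wedge\chi_b).$$

*The forms of a scheme.* Let $T$ be a scheme over $\mathbb K$ with at most $k$ states. Every map $\pi:Q_T\to Q_T$ satisfies $\pi^{jN}=\pi^N$ for all $j\ge1$. So all the words $\mathbf 0^{jN}\mathbf 1$ induce the same map $\pi$ on $Q_T$. In particular, $T$ is in the same state on arrival at any of the four gates.

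After the first $N$ loops, $T$ is in a state $q^*$ that is fixed by $\pi^N$ and depends on neither the gate nor the loops taken. Each block consists of groups of $N$ equal loops, so every group after the first begins and ends in $q^*$. Such a group of copies of loop $j$ has length $l_j=N(jN+1)$ and costs agent $i$ a fixed amount $\kappa_{ij}\in\mathbb K$.

When agent $i$ moves the game from a gate to exit, the resulting state of $T$ depends only on $i$. From that state, consider the zero-sum mean-payoff game on $Q_T$ in which the other agent announces an action, $i$ responds, and $i$ pays its tax at exit. Finite mean-payoff games have a value and positional optimal strategies [6]. The value $v_i$ is thus the mean of a cycle, and lies in $\mathbb K$. The other agent has a finite-state strategy that makes $i$ pay at least $v_i$. Against any finite-state strategy, $i$ has a finite-state reply that costs at most $v_i$. Define
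$$w_i(f)=\sum_{j=1}^m (l_jv_i-\kappa_{ij})f_j .$$

*The equilibrium runs.* Consider a lasso that is an $(r,B)$-run for a listed pair. Choose a period consisting of whole blocks, and let $f$ be the sum of their vectors. Then $f\in\langle B\rangle$, and every element of $\langle B\rangle$ arises in this way. The cost of the lasso to $i$ is $\sum_j\kappa_{ij}f_j/\sum_jl_jf_j$, which is at most $v_i$ exactly when $w_i(f)\ge0$. We claim that
$$\text{this lasso is an equilibrium run}\iff w_i(f)\ge0\ \text{ for all } i\in I_r. \tag{2}$$

Both agents achieve their goal on the lasso. Any unilateral departure from it leads to crash and loses the goal, except a departure at the gate by an agent $i\in I_r$, which leads to exit and achieves the goal. If $w_i(f)<0$ for such an agent, that departure is profitable. Otherwise, let the agents follow the lasso, and let each answer a departure to exit by the other with its optimal strategy. This is an equilibrium, which proves (2).

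A non-conforming run that avoids both sinks is never an equilibrium run. It violates the goal and passes through some gate $g_r$, where an agent in $I_r$ could achieve the goal by moving to exit.

*(a)* Suppose that $T$ implements $\Upsilon_0$. There is an equilibrium run, and it passes through $g_0$ and avoids the sinks. It is therefore a $(0,B_0)$-run, and (2) gives (S1). Runs through the other gates violate $\Upsilon_0$, so (2) also gives (S2).

*(b)* Let $(w_1,w_2)$ be a solution, and let $w_{ij}$ be the $j$-th coefficient of $w_i$. Choose an integer $v\ge\max|w_{ij}|$, and charge the following taxes.

- For the profile $\mathbf 1$ at $x_{jN}$, where $1\le j\le m$, agent $i$ pays $v-w_{ij}/N$.
- At either sink, the agents pay $(v,v+1)$ if their actions agree and $(v+1,v)$ otherwise.
- Everywhere else, both pay $v$.

Then $v_1=v_2=v$ and $\kappa_{ij}=l_jv-w_{ij}$, so the forms of this scheme are the given ones.

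On a lasso that ends in a sink, the two costs sum to $2v+1$, so some agent pays more than $v$. That agent can pay exactly $v$ by changing its actions only within the sink, which leaves the sequence of states unchanged. Hence all equilibrium runs are conforming. By (2) and (S2) they all pass through $g_0$, and by (2) and (S1) there is at least one.

*(c)* Fix a lasso $\rho$ that is a $(0,B_0)$-run. Charge nothing while the history follows $\rho$. Once it has left $\rho$, charge each agent $2$ outside the sinks, and use the sink taxes of (b) with $v=0$. This scheme is finite-state. The run $\rho$ gives both agents their best possible payoff, so it is an equilibrium run. Every other conforming run costs $2$, while an agent who moves to exit can pay $0$. All remaining runs are excluded as before. ∎

### From Polynomials to Cones

A *relation problem* consists of an integer polynomial $P_0$ in variables $Y_1,\dots,Y_s$, a finite set $B_0$ of such polynomials containing $1$ and $-1$, and a finite family $\mathcal B$ of finite non-empty sets of such polynomials. A *solution over $\mathbb K$* is a point $y\in\mathbb K_{>0}^s$ such that:

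- **(R0)** $P_0(y)=0$;
- **(R1)** some polynomial in $\langle B_0\rangle$ vanishes at $y$;
- **(R2)** for each $B\in\mathcal B$, no polynomial in $\langle B\rangle$ vanishes at $y$.

**Proposition 3.** *From a relation problem in $s$ variables with degrees at most $D$, where $D\ge1$, one can compute a cone system that has a solution over $\mathbb K$ if and only if the relation problem does. Its dimension depends only on $s$ and $D$.*

**Proof.** Let $\mathcal M$ be the set of monomials of degree at most $D$. We use unit vectors $e_{\mu,\nu}$ for $\mu,\nu\in\mathcal M$, and two more unit vectors $e_-$ and $e_*$. We identify a polynomial $\sum_\mu p_\mu\mu$ with the vector $\sum_\mu p_\mu e_{\mu,\mu}$.

Let $u$ be the all-ones vector. For an integer vector $g$, put $\hat g=g+Ju$, where $J$ is a positive integer large enough that all hatted vectors used below have positive entries. Put $\hat B=\{\hat g:g\in B\}$, and write $[I,B]$ for the prohibition $(I,\hat B\cup\{\hat e_-\})$.

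The target is $\hat B_0$. The prohibitions are:

- **(C1)** $(\{i\},\{\hat e_-\})$ for $i=1,2$, together with $(\{1\},\{\widehat{-e_{\mu,\nu}}\})$ and $(\{2\},\{\hat e_{\mu,\nu}\})$ for all $\mu,\nu$;
- **(C2)** $[\{1\},\{0\}]$, $[\{2\},\{0\}]$ and $[\{1,2\},B_0]$;
- **(C3)** $[\{i\},\{g\}]$ and $[\{i\},\{-g\}]$, whenever $(i,g)$ is $(1,e_{\mu,\nu}-e_{\mu,\mu})$, $(2,e_{\mu,\nu}-e_{\nu,\nu})$ or $(1,P_0)$;
- **(C4)** $[\{1,2\},\{e_{\mu,1},-e_{\mu\nu,\nu}\}]$ and $[\{1,2\},\{-e_{\mu,1},e_{\mu\nu,\nu}\}]$, whenever $\mu\nu\in\mathcal M$;
- **(C5)** $(\{1,2\},\hat B)$ for each $B\in\mathcal B$.

By (C1), $w_i(\hat e_-)<0$ for both $i$. Given this,
$$[I,B]\text{ is respected}\iff\text{no } f\in\langle\hat B\rangle\text{ has } w_i(f)>0\text{ for all } i\in I. \tag{3}$$
Indeed, for such an $f$ the vector $tf+\hat e_-$ violates $[I,B]$ when the integer $t$ is large. Conversely, if $f+t\hat e_-$ violates it, then $w_i(f)>0$ for all $i\in I$.

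*From a solution $(w_1,w_2)$ to a point $y$.* We first show that $w_1(u)=w_2(u)=0$. By (C2) and (3), both values are at most $0$. Let $f^*$ be given by (S1), and let $V$ be the rational span of $\hat B_0$.

No $h\in V$ makes both forms positive. Otherwise, after scaling $h$ to an integer combination of $\hat B_0$, the vector $tf^*+h$ would lie in $\langle\hat B_0\rangle$ for large $t$ and make both forms positive, contradicting (C2). Replacing $h$ by $-h$, we see that no $h\in V$ makes both forms negative either.

Since $\pm1\in B_0$, the space $V$ contains $\hat e_{1,1}$, $\widehat{-e_{1,1}}$ and their sum $2Ju$. If $w_1(u)<0$, then by (C1) both forms are negative at $u+\varepsilon\hat e_{1,1}$ for small rational $\varepsilon>0$. If $w_2(u)<0$, both are negative at $u+\varepsilon\,\widehat{-e_{1,1}}$. So $w_1(u)=w_2(u)=0$, and from now on hats can be ignored.

Put $a_\mu=w_1(e_{\mu,\mu})$ and $b_\mu=-w_2(e_{\mu,\mu})$. These numbers are positive by (C1). By (C3),
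$$w_1(e_{\mu,\nu})=a_\mu,\qquad w_2(e_{\mu,\nu})=-b_\nu,\qquad w_1(P_0)=0 .$$

By (3), the first prohibition in (C4) says that no positive integers $p,q$ satisfy both $pa_\mu>qa_{\mu\nu}$ and $qb_\nu>pb_1$. Since the rationals are dense, this is equivalent to $a_\mu/a_{\mu\nu}\le b_1/b_\nu$. The second prohibition is equivalent to the reverse inequality. So (C4) says exactly that
$$a_{\mu\nu}\,b_1=a_\mu\,b_\nu. \tag{4}$$

Taking $\mu=1$ gives $a_\nu/a_1=b_\nu/b_1$. Call this number $z_\nu$. Then (4) gives $z_{\mu\nu}=z_\mu z_\nu$, so $z_\mu=\mu(y)$ for the point $y=(z_{Y_1},\dots,z_{Y_s})\in\mathbb K^s_{>0}$. For every polynomial $R$ of degree at most $D$ we therefore have
$$w_1(R)=a_1R(y),\qquad w_2(R)=-b_1R(y).$$
Both values are non-negative exactly when $R(y)=0$. Thus (C3), (S1) and (C5) give (R0), (R1) and (R2), respectively.

*From a point $y$ to a solution.* Set $w_1(e_{\mu,\nu})=\mu(y)$, $w_2(e_{\mu,\nu})=-\nu(y)$ and $w_i(e_-)=-1$, and choose $w_i(e_*)$ so that $w_i(u)=0$. Then (C1) holds, (C3) follows from the definitions and (R0), and (C4) follows from (4). On polynomials we have $w_1(R)=-w_2(R)=R(y)$. This gives (C2), and it turns (R1) and (R2) into (S1) and (C5). ∎

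### Forcing a Rational Zero

**Proof of Theorem 1: hardness.** Let $P\in\mathbb Z[X_1,\dots,X_r]$ have degree at most $D$, where $D\ge1$. We may assume $P\neq0$, since $0$ can be replaced by $X_1$. By Propositions 2 and 3, it suffices to compute a relation problem that has a solution over $\mathbb K$ exactly when $P$ has a rational zero, and whose number of variables and degree bound depend only on $r$ and $D$.

*The case $\mathbb K=\mathbb Q$.* Take $P_0=P(Y_1-Y_1',\dots,Y_r-Y_r')$, $B_0=\{1,-1\}$ and $\mathcal B=\emptyset$. Condition (R1) always holds because $0\in\langle B_0\rangle$, and every rational is a difference of two positive rationals.

*The case $\mathbb K=\mathbb R$.* Add an indeterminate $X_0$ that does not occur in $P$. Let $\mu$ range over the monomials in $X_0,\dots,X_r$ of degree less than $D$. The relation problem has variables $\zeta$, $\xi_1,\dots,\xi_r$ and $\eta_\mu$, and we write $\xi_0$ for the constant $1$. Take $P_0=0$ and
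$$B_0=\{-\zeta,\pm\xi_0,\dots,\pm\xi_r\}.$$
Then (R1) says that
$$\zeta=\sum_{i=0}^rx_i\xi_i\quad\text{for some }x\in\mathbb Q^{r+1}. \tag{5}$$

For a rational linear functional $\lambda$ on the polynomials in $X_0,\dots,X_r$ of degree at most $D$, define
$$\Phi_\lambda=\sum_\mu\eta_\mu\Big(\lambda(\mu)\,\zeta-\sum_{i=0}^r\lambda(X_i\mu)\,\xi_i\Big).$$
The map $\lambda\mapsto\Phi_\lambda$ is linear and injective. Compute a basis $\lambda_0,\dots,\lambda_h$ of the functionals, integer-valued on monomials, with $\lambda_0(P)\ne0$ and $\lambda_j(P)=0$ for $j\ge1$. Let $\mathcal B$ consist of the single set $\{\Phi_{\lambda_0},\pm\Phi_{\lambda_1},\dots,\pm\Phi_{\lambda_h}\}$. After clearing denominators and changing signs, (R2) says that
$$\Phi_\lambda(y)\ne0\quad\text{for every rational }\lambda\text{ with }\lambda(P)\ne0. \tag{6}$$

Whenever (5) holds with coefficients $x$, we have
$$\Phi_\lambda(y)=\sum_{\mu,i}\big(x_i\lambda(\mu)-\lambda(X_i\mu)\big)\,\eta_\mu\xi_i. \tag{7}$$

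Suppose that $y$ is a real solution. Take $x$ from (5), and let $\lambda$ be evaluation at $x$. Every coefficient in (7) vanishes, so (6) forces $P(x)=\lambda(P)=0$.

Conversely, let $(x_1,\dots,x_r)$ be a rational zero of $P$. Give $\xi_1,\dots,\xi_r$ and the $\eta_\mu$ positive values that are algebraically independent over $\mathbb Q$. Define $\zeta$ by (5), with a rational $x_0$ large enough that $\zeta>0$. The numbers $\eta_\mu\xi_i$ are linearly independent over $\mathbb Q$. So if $\Phi_\lambda(y)=0$, then (7) gives $\lambda(X_i\mu)=x_i\lambda(\mu)$ for all $i$ and $\mu$. By induction on the degree, $\lambda$ is $\lambda(1)$ times evaluation at $x$, and hence $\lambda(P)=0$. This proves (6). ∎

### The Converse Reduction

The taxes just constructed were transcendental. The next lemma, proved in Section 6, lets us replace any real taxes by algebraic ones of bounded degree.

**Lemma 1.** *From $\ell$ and $d$ one can compute $\Delta$ with the following property. Arbitrarily close to any $c\in\mathbb R^\ell$ there is a point $c'\in\mathbb R^\ell$ with $[\mathbb Q(c'):\mathbb Q]\le\Delta$ such that $c$ and $c'$ are zeros of exactly the same rational polynomials of degree at most $d$.*

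**Proof of Theorem 1: reduction to $\mathrm{H10}(\mathbb Q)$.** There are finitely many transition structures with at most $k$ states, and a finite disjunction of instances of $\mathrm{H10}(\mathbb Q)$ is again an instance. By passing to product arenas, we may therefore assume $k=1$.

Call a vector $c$ *implementing* if $c\ge C$, one of the systems (1) for $\Upsilon$ has a rational solution, and none of those for $\neg\Upsilon$ does. By Proposition 1, we must decide whether there is an implementing vector over $\mathbb K$.

*The case $\mathbb K=\mathbb Q$.* For rational $c$, a system (1) has a rational solution if and only if it has a real one. So the implementing rational vectors are the rational solutions of a first-order formula over $\mathbb R$, and (F1) completes the reduction.

*The case $\mathbb K=\mathbb R$.* We proceed in three steps.

*Step 1: algebraic vectors of bounded degree suffice.* Let $U_L(c)$ be the real span of the rational solutions of $L(c)f=0$. These solutions are dense in $U_L(c)$. Hence (1) has a rational solution if and only if $M(c)f>0$ for some $f\in U_L(c)$.

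For each system, apply (F1) to the formula $\exists z\;M(c)Az>0$, in which $c$ and the entries of the square matrix $A$ are free variables. Let $d\ge1$ bound the degrees of all the resulting polynomials.

Suppose that $c$ is implementing, and let $c'$ be given by Lemma 1. The two vectors satisfy the same rational equations of degree one, so $U_L(c')=U_L(c)$. This space is the column space of a rational matrix $A$, which we choose depending only on $c$ and $L$. Substituting these matrices leaves finitely many rational polynomials of degree at most $d$, whose signs determine which systems are rationally solvable, both at $c$ and at $c'$. Add to them the coordinates of $c-C$.

Those of these polynomials that vanish at $c$ also vanish at $c'$. The others keep their sign if $c'$ is close enough to $c$. So $c'$ is implementing, and it generates a field of degree at most a computable $\Delta$.

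*Step 2: describing the vector by rationals.* By the primitive element theorem, we may now look for
$$c=\sum_{j<\delta}c^{(j)}\theta^j,$$
where $\delta\le\Delta$, the vectors $c^{(j)}$ are rational, and $\theta$ is a real root of a monic irreducible $p\in\mathbb Q[Z]$ of degree $\delta$.

The entries of $L$ have degree at most one, so $L(c)=\sum_{j<\delta}L_j\theta^j$, where the entries of $L_j$ are integer polynomials in $c^{(j)}$. The powers $\theta^j$ are linearly independent over $\mathbb Q$. Hence $U_L(c)$ is the common real kernel of the rational matrices $L_j$.

For irreducible $p$, the statement "$c$ is implementing for some real root $\theta$ of $p$" is thus expressed by a first-order formula over $\mathbb R$ in the $c^{(j)}$ and the coefficients of $p$. By (F1), the rational solutions of this formula form an effectively Diophantine set.

*Step 3: irreducibility.* It remains to express that $p$ is irreducible when $\delta\ge2$. Let $\theta_1,\dots,\theta_\delta$ be its complex roots, with multiplicity. For each non-empty proper subset $I$ of the indices, put $p_I(Z)=\prod_{i\in I}(Z-\theta_i)$, and let
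$$R_a(Z)=\prod_I\big(Z-p_I(a)\big).$$
By symmetry, the coefficients of $R_a$ are computable integer polynomials in $a$ and the coefficients of $p$.

If $p$ is reducible, some $p_I$ is rational, so $R_a$ has a rational root for every rational $a$. If $p$ is irreducible, no $p_I$ is rational. By interpolation, each $p_I$ then takes rational values at only finitely many rationals. So $p$ is irreducible if and only if $R_a$ has no rational root for some $a\in\mathbb Q$. This condition is effectively Diophantine by (F2). Taking the disjunction over $\delta\le\Delta$ completes the reduction. ∎

### Consequences and Limits

**Corollary 1** (using (F3)). *Let $\mathbb K\in\{\mathbb Q,\mathbb R\}$.*

1. *For each $k\ge1$, A-Nash Implementation $(k,\mathbb K)$ is complete for the recursively enumerable sets, and so is undecidable. This holds for the objective $\Upsilon_0$ and one fixed cost-free two-agent arena, with the common goal as the only input.*
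2. *For no function $F:\mathbb N\to\mathbb N$ is there an algorithm that, on every instance implementable by a dynamic scheme over $\mathbb K$, returns a number between $s$ and $F(s)$, where $s$ is the least number of states of such a scheme.*
3. *Among instances implementable by a static scheme with integer taxes, no computable function of the instance bounds the size of the taxes needed.*

**Proof.** (1) By (F3) and the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $P(A,X_1,\dots,X_r)$ such that the set of $a\in\mathbb N$ for which $P(a,\cdot)$ has a rational zero is a complete recursively enumerable set. Apply Theorem 1 to the polynomials $P(a,\cdot)$. By item 4, they all give the same arena. The problem is recursively enumerable because it reduces to $\mathrm{H10}(\mathbb Q)$.

(2) Apply Theorem 1 with $k=F(1)$. By item 3, the algorithm must answer on the resulting game. By items 1 and 2, its answer is at most $k$ exactly when $P$ has a rational zero.

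(3) In a cost-free game, a rational scheme can be scaled to an integer one without changing the equilibria. Given a computable bound, we could test all candidates using Proposition 1, contradicting (1). ∎

**Corollary 2.** *For each $k$ there is a two-agent game in which $\Upsilon_0$ is implemented by a static real scheme, but by no rational scheme with at most $k$ states.*

**Proof.** Apply Propositions 2 and 3 with $P_0=Y^2-2$, $B_0=\{1,-1\}$ and $\mathcal B=\emptyset$. ∎

The undecidability for rational taxes needs both the second agent and the finiteness of the strategies. The proof of the following is in Section 6.

**Proposition 4.** *A-Nash Implementation $(k,\mathbb Q)$ is decidable for one-agent games. It is also decidable for any number of agents if strategies may be arbitrary functions from histories to actions.*

## 5 Related Work and Conclusions

The model and the problem are due to [11], building on work on the taxation of Boolean games [10, 21]. Several neighbouring models have algorithms for incentive design. Equilibrium design [9] uses static integer subsidies within a given budget, which leaves finitely many candidate schemes. Najib and Perelli [15] study dynamic subsidies given by reward machines, for purely mean-payoff objectives. Hyland et al. [12] solve static and dynamic synthesis problems for utilities written in a quantitative temporal logic. Our reduction combines taxes of unrestricted size or precision, limit-average costs, and goals that taxes cannot override.

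For fixed costs, Gutierrez et al. [8] decide the existence of strict $\epsilon$-equilibria with these preferences. Proposition 1 follows their outline and that of Ummels and Wojtczak [20], using punishments and circulations, but it treats exact equilibria and variable real costs. The edge-splitting argument in Lemma 2 below comes from work on positional strategies [7, 13]. Destroying pure equilibria by matching pennies, as we do in the sinks, is a standard device. Undecidability results for equilibria of limit-average games are known when strategies are randomised [20]. Here all strategies are pure, and the equilibria of each rationally taxed game can be analysed effectively.

Connections with $\mathrm{H10}(\mathbb Q)$ are known for the rational realisability of geometric configurations [18] and for rational mixed equilibria [1]. Expressing multiplication by equal ratios, as in (4), is in the tradition of those geometric constructions. In those problems the solution is required to be rational, whereas Theorem 1 also holds when the principal may use arbitrary real numbers.

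For finite-state agents, then, deciding whether some price list makes all equilibria desirable is exactly as hard as solving polynomial equations over $\mathbb Q$, and no fixed amount of memory for the principal changes this. Our reduction places the polynomial in the agents' goal. It does not determine what happens when goals are restricted to simple forms, such as reaching or avoiding a set of states.

## References

1. M. L. T. Berthelsen and K. A. Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196, 2020.
2. M. Bhargava and A. Burungale. A Diophantine definition of ℤ in ℚ. arXiv:2611.16130, 2026.
3. P. Bouyer, N. Markey, J. Olschewski and M. Ummels. Measuring permissiveness in parity games: mean-payoff parity games revisited. *ATVA*, 2011.
4. K. Chatterjee, T. A. Henzinger and M. Jurdziński. Mean-payoff parity games. *LICS*, 2005.
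5. P. Dittmann. Irreducibility of polynomials over global fields is diophantine. *Compositio Mathematica* 154, 2018. arXiv:1601.07829.
6. A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.
7. H. Gimbert and W. Zielonka. Games where you can play optimally without any memory. *CONCUR*, 2005.
8. J. Gutierrez, A. Murano, G. Perelli, S. Rubin, T. Steeples and M. Wooldridge. Equilibria for games with combined qualitative and quantitative objectives. *Acta Informatica* 58, 2021.
9. J. Gutierrez, M. Najib, G. Perelli and M. Wooldridge. Equilibrium design for concurrent games. *CONCUR*, 2019.
10. P. Harrenstein, P. Turrini and M. Wooldridge. Characterising the manipulability of Boolean games. *IJCAI*, 2017.
11. D. Hyland, J. Gutierrez and M. Wooldridge. Incentive engineering for concurrent games. *TARK*, EPTCS 379, 344–358, 2023.
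12. D. Hyland, M. Mittelmann, A. Murano, G. Perelli and M. Wooldridge. Incentive design for rational agents. *KR*, 2024.
13. E. Kopczyński. Half-positional determinacy of infinite games. *ICALP*, 2006.
14. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
15. M. Najib and G. Perelli. Synthesis of reward machines for multi-agent equilibrium design. *ECAI*, 2024.
16. OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.
17. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3, 2007.
18. B. Sturmfels. On the decidability of Diophantine problems in combinatorial geometry. *Bulletin of the AMS* 17, 1987.
19. A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
20. M. Ummels and D. Wojtczak. The complexity of Nash equilibria in limit-average games. *CONCUR*, 2011.
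21. M. Wooldridge, U. Endriss, S. Kraus and J. Lang. Incentive engineering for Boolean games. *Artificial Intelligence* 195, 2013.

## 6 Supplementary Material

Consider a finite turn-based game between Eve and Adam, in which every vertex has an outgoing edge and every edge has a real weight and an integer priority. Call a closed walk *good* if its largest priority is even and its total weight is non-negative. In the *strict* variant, the total weight must be positive.

**Lemma 2.** *In either variant, the following are equivalent for a vertex $v$.*

1. *Eve has a finite-state strategy from $v$ under which every ultimately periodic play has a good period.*
2. *Every positional strategy of Adam leaves a good closed walk reachable from $v$.*

*Moreover, (2) is a computable Boolean combination of sign conditions on the weights of the simple cycles.*

**Proof.** For (1) ⇒ (2), play the two strategies against each other.

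For (2) ⇒ (1), use induction on the number of edges. If Adam has no choices, Eve follows a lasso with a good period. Otherwise, take a vertex $z$ of Adam with at least two outgoing edges, and split these into two non-empty sets. This gives two smaller games satisfying (2), in which Eve has suitable strategies $\sigma_1$ and $\sigma_2$ from $v$. If one of them never reaches $z$, it works in the whole game.

Otherwise, Eve follows $\sigma_1$ until the first visit to $z$. She then keeps both machines, each initialised to a memory state that it can have at $z$. Whenever Adam leaves $z$ by an edge of the $j$-th set, she resumes $\sigma_j$ until the play returns to $z$.

In an ultimately periodic play, take a period after which the vertex and the memory states repeat. If it avoids $z$, it is a period of a play of $\sigma_1$ or $\sigma_2$, and so is good. If not, start it at $z$. For each $j$, the concatenation of its excursions under $\sigma_j$ is either empty or a period of a play of $\sigma_j$. The non-empty concatenations are thus good. The whole period is then good, because weights add and the maximum of even priorities is even.

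Finally, a reachable good closed walk exists if and only if there is a reachable good simple cycle, or a reachable strongly connected subgraph whose largest priority is even and which contains a simple cycle of positive weight. In the latter case, tour the subgraph and repeat the positive cycle often enough. Conversely, decompose a good closed walk into simple cycles. Either one of them is positive, or all have weight zero and one containing the largest priority is good. ∎

**Proof of Proposition 1.** LTL formulae can be effectively translated into deterministic parity automata (see [17] and [8, Theorem 2]). Let $H$ be the product of the arena with such automata for $\gamma_1,\dots,\gamma_n$ and $\varphi$. Its edges are the pairs $(v,\alpha)$ of a vertex and an action profile. In $H$, payoffs do not depend on finite prefixes.

Say that agent $i$ *can be held to $(b,t)$ at $v$* if the other agents have finite-state strategies from $v$ that admit no lasso with a better payoff for $i$. A lasso $\rho$ is an equilibrium run if and only if the following holds.

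> (∗) For every edge $(v,\alpha)$ of $\rho$, every agent $i$ and every action $\alpha_i'\ne\alpha_i$, agent $i$ can be held to its payoff on $\rho$ at the vertex reached from $v$ by $(\alpha_{-i},\alpha'_i)$.

For necessity, use the equilibrium strategies of the other agents after the deviation. Any lasso they admit can be produced by a finite-state strategy of $i$. For sufficiency, let the agents follow $\rho$ and switch to the appropriate holding strategies after the first unilateral departure. Only finitely many such strategies are needed.

Let $H_i$ be the turn-based version of $H$ in which the other agents choose first and $i$ responds. For a simple cycle $Z$ of $H_i$, let $|Z|$ be its number of rounds and $c_i(Z)$ its cost to $i$. We apply Lemma 2 twice.

*Holding to $(0,t)$.* Every admitted lasso must violate $\gamma_i$ and cost at least $t$. This is condition (1) of Lemma 2, with the other agents as Eve, priorities for $\neg\gamma_i$, and weight $c_i-t$ per round.

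*Holding to $(1,t)$.* No admitted lasso may satisfy $\gamma_i$ and cost less than $t$. Use the strict variant, with $i$ as Eve, priorities for $\gamma_i$, and weight $t-c_i$ per round. If condition (2) fails, a positional strategy holds $i$ to $(1,t)$. If it holds, the strategy from condition (1) defeats all finite-state strategies of the other agents.

So whether $i$ can be held to $(b,t)$ at $v$ is a computable Boolean combination of sign conditions on the numbers $c_i(Z)-t|Z|$.

Removing cycles from the prefix of a lasso preserves (∗) and $\varphi$. We may therefore describe a lasso by a non-empty strongly connected edge set $E'$, a simple path from the initial vertex to $E'$, and the vector $f$ counting the edges of a period. By Euler's theorem, the possible vectors $f$ are exactly the integer vectors that are positive on $E'$, zero elsewhere, and conserve flow at each vertex. The set $E'$ determines which of $\gamma_1,\dots,\gamma_n,\varphi$ hold.

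The cost to $i$ is $t_i=c_i(f)/|f|$, where $c_i(f)=\sum_ec_i(e)f_e$ and $|f|=\sum_ef_e$. So $c_i(Z)-t_i|Z|$ has the sign of
$$|f|\,c_i(Z)-|Z|\,c_i(f),$$
which is linear in $f$ and of degree at most one in $c$.

Now enumerate the sets $E'$ that satisfy $\varphi$, the simple paths to them, and the sign patterns that make (∗) true. Each choice gives a system of the form (1). The systems are homogeneous in $f$, so rational solutions can be scaled to integer ones. ∎

**Proof of Lemma 1.** Call a tuple of reals *$D$-free* if no non-zero rational polynomial of degree at most $D$ vanishes at it.

*A degree bound.* For $e\le\ell$, let $T$ be a tuple of $e$ variables, and consider the formula
$$\exists X_1\cdots\exists X_{\ell-e}\;\Big(Z=g(T,X)\ \wedge\ \bigwedge_h\big(p_h(T,X_h)=0\ \wedge\ \partial_{X_h}p_h(T,X_h)\ne0\big)\Big). \tag{8}$$
Here $g$ has degree at most $d$, each $p_h$ has degree at most $D$, and their coefficients are treated as free variables. Apply (F1), and compute a number $F(D)\ge D$ that bounds the sum of the degrees of the resulting polynomials, for every $e\le\ell$.

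Fix rational values for the coefficients. The set of $(T,Z)$ satisfying (8) has finitely many points above each $T$, so it has empty interior. Let $R\in\mathbb Q[T,Z]$ be the product of those resulting polynomials that have not become identically zero. Then $R\neq0$ and $\deg R\le F(D)$. Moreover, $R$ vanishes on the set, because all the signs are locally constant wherever $R$ does not vanish.

*Choosing free coordinates.* Put $D_0=1$ and $D_{j+1}=F(D_j)$, and let $\Delta=(D_{\ell+1}+1)^\ell$. Given $c$, let $e_j$ be the largest size of a $D_j$-free subtuple of its coordinates. These numbers are non-increasing and lie between $0$ and $\ell$, so $e_j=e_{j+1}$ for some $j\le\ell$. Write $e=e_j$, $D=D_j$ and $D'=D_{j+1}$. After reordering, $c=(t,c_1,\dots,c_{\ell-e})$, where $t$ is a $D'$-free tuple of size $e$.

No tuple $(t,c_h)$ is $D$-free. Choose a non-zero rational polynomial $p_h(T,X_h)$ of degree at most $D$ that vanishes there and has least degree in $X_h$. That degree is positive because $t$ is $D$-free. By minimality, $\partial_{X_h}p_h(t,c_h)\ne0$.

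If $e=0$, then $[\mathbb Q(c):\mathbb Q]\le D^\ell\le\Delta$, and we take $c'=c$. Otherwise, the implicit function theorem gives an analytic map $\psi$ on an open ball around $t$, with $(t,\psi(t))=c$, along whose graph each $p_h$ vanishes and each $\partial_{X_h}p_h$ does not.

*Free points satisfy the same equations.* Let $g$ be a rational polynomial of degree at most $d$, and put $G(T)=g(T,\psi(T))$. The graph of $G$ satisfies (8), so $R(T,G(T))=0$ on the ball, for some non-zero rational $R$ of degree at most $D'$.

Suppose that $G$ is not identically zero. Analytic functions on a ball have no zero divisors, so we may divide $R$ by a power of $Z$ and assume that $R(T,0)$ is a non-zero polynomial. It vanishes at every zero of $G$, so no zero of $G$ is $D'$-free.

Thus, at any $D'$-free point $t'$ of the ball, $G(t')=0$ if and only if $G$ is identically zero. The point $t$ is one such point. Hence, for every $D'$-free $t'$ in the ball, $c$ and $c'=(t',\psi(t'))$ are zeros of the same polynomials $g$.

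*Free points of bounded degree are dense.* Let $\theta=2^{1/(D'+1)^e}$, which has degree $(D'+1)^e$ by Eisenstein's criterion. The tuple
$$\big(\theta,\ \theta^{D'+1},\ \dots,\ \theta^{(D'+1)^{e-1}}\big)$$
is $D'$-free, because its monomials of degree at most $D'$ are distinct powers of $\theta$ with exponents below $(D'+1)^e$. Its translates by rational vectors are also $D'$-free, and they are dense in $\mathbb R^e$.

Choose such a translate $t'$ close to $t$. Each $\psi_h(t')$ is a root of the non-zero polynomial $p_h(t',\cdot)$, so
$$[\mathbb Q(c'):\mathbb Q]\le(D'+1)^eD^{\ell-e}\le\Delta. \qquad ∎$$

**Proof of Proposition 4.** As before, assume $k=1$, and use the product $H$ from the proof of Proposition 1 with $\varphi=\Upsilon$. In both cases we show that whether a rational scheme implements $\Upsilon$ is determined, computably, by the ordering of each agent's mean costs on simple cycles. The question is then the satisfiability of a Boolean combination of linear inequalities, which is decidable.

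*One agent.* The equilibrium runs are the lassos with optimal payoff. Consider the reachable strongly connected edge sets on which the goal holds, or all such sets if the goal holds on none. Let $t^*$ be the least mean cost of a simple cycle in any of them. Then $t^*$ is the infimum of the costs of the lassos whose period has one of these sets as its edge set.

A circulation with support $E'$ is a combination of all the simple cycles of $E'$ with positive coefficients. So $E'$ is the edge set of the period of an equilibrium run exactly when it is one of the sets considered and all its simple cycles have mean $t^*$.

*Arbitrary strategies.* Condition (∗), now with arbitrary runs and strategies, characterises the equilibrium runs by the same argument. Let $E'$ be the set of edges that a run uses infinitely often, and let $t_i$ be the least mean cost to $i$ of a simple cycle of $E'$. The run costs $i$ at least $t_i$.

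Because costs are lower limits, a single run attains all the $t_i$ at once. It follows a simple path to $E'$ made of edges of the original run. It then repeats each agent's cheapest cycle in turn, for sufficiently fast-growing numbers of rounds, and tours $E'$ in between. Lower costs and fewer edges only make (∗) easier to satisfy, so it suffices to test these runs. It remains to express when $i$ can be held to $(b,t_i)$.

For $b=1$, the criterion in the proof of Proposition 1 is unchanged. If a positional strategy leaves no reachable good closed walk, then every run it admits that satisfies $\gamma_i$ ends in a subgraph whose cycles all have mean cost at least $t_i$. Otherwise, Lemma 2 gives $i$ a finite-state strategy under which every reachable closed walk in the product with its memory is good. All runs under that strategy satisfy $\gamma_i$ and cost less than $t_i$.

For $b=0$, the other agents must win a mean-payoff parity game with rational weights. In such games the player with the parity objective has an optimal strategy, and the opponent has a positional optimal strategy [3, 4]. So they win exactly when every positional strategy of $i$ leaves a reachable strongly connected subgraph on which $\gamma_i$ fails and which contains a simple cycle of mean cost at least $t_i$.

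Both criteria only compare mean costs of simple cycles. ∎
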